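# A Short Proof of Asymptotic Normality for the Ridgeless IV Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee (2026) shows that an instrumental variables (IV) estimator with a ridgeless first stage and sample splitting is asymptotically normal in a factor model with many controls and possibly more instruments than observations. This paper gives a short proof of that theorem. We work with the matrix that maps the endogenous variable in one subsample to its fitted value in the other. An algebraic identity shows that this matrix is bounded and reproduces the factor signal, and normality follows from two applications of Lyapunov's theorem. One leave-one-out lemma, proved in full, supplies both the bound on the smallest singular value and the double descent constant. The proof uses no limiting spectral distribution, eigenvector perturbation bound, or martingale limit theorem. It covers the underparametrized, overparametrized and extremely overparametrized regimes under the original moment and factor strength conditions.

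## 1 Introduction

A first stage that fits the data exactly is of no use to two-stage least squares, which then reduces to OLS. It can be useful when it is evaluated on a second sample, as in the split-sample estimator of Angrist and Krueger (1995). The prediction variance of minimum norm, or ridgeless, least squares falls once the number of regressors passes the sample size (Hastie et al. (2022)). When the regressors have a factor structure, its forecasts can be as accurate as those based on the factors themselves (Bunea et al. (2020); Liao et al. (2023)).

Lee (2026) turns this into a result on inference. The main theorem of that paper, Theorem 3, gives the limiting normal distribution of the sample-splitting ridgeless IV estimator. The variance has a closed form. With very many instruments and few controls, it equals the variance of an oracle that observes the factors. The proof, which is the only one we know of, rests on ten lemmas and takes more than thirty pages.

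We prove the same theorem with two lemmas. The first simplification is to leave the first-stage coefficient unexpanded. The estimator depends on the instruments only through two matrices that map one subsample into the other. We need to know that these matrices are bounded, that they reproduce the signal, and that two traces converge. The second simplification is to condition on one subsample, which turns the score into a sum of independent variables. The third is a direct argument that the smallest singular value of the residualized instruments is large. The same argument evaluates the trace that produces double descent.

Our approach is related to several lines of work. From Lee (2026) we keep the idea of removing the factors from the traces by a rank comparison, and the permutation and Efron–Stein argument for the second trace. The first step of our leave-one-out lemma adapts the usual calculation behind the Marchenko–Pastur law (Bai and Silverstein (2010); Yaskov (2015)). Its second step controls an extreme eigenvalue through the trace of a resolvent on the real line. That idea is due to Batson et al. (2012) and was developed for random matrices by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). Those arguments add one row at a time and move a barrier after each addition. We instead compare two levels once, which accommodates partialling out and a low-rank component of any size. Yang (2017) bounds the smallest singular value of a projected and shifted random matrix, but requires all moments and a nonrandom shift of norm $O(\sqrt n)$. Neither condition is available here.

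Section 2 presents the model and the estimator and compares the two proofs. Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^+$ is the Moore–Penrose inverse. We write $M_A=I-AA^+$, and $A\preceq B$ when $B-A$ is positive semidefinite. The letters $c$ and $C$ stand for positive constants, and "w.p.a.1" means with probability approaching one.

## 2 The Model and Estimation

### 2.1 The Oracle Model

The data come from the factor IV model

$$
Y=D\alpha+X\delta+\epsilon_y,\qquad D=F\rho+X\theta+\epsilon_d,\qquad Z=F\Lambda'+U. \tag{1}
$$

The outcome $Y$ and the endogenous variable $D$ are $n\times1$, the controls $X$ are $n\times r$, and the instruments $Z$ are $n\times p$. The latent factors $F$ are $n\times J$, with $J$ fixed. Lower-case letters such as $f_i$ and $u_i$ denote rows, written as column vectors. The parameter of interest is $\alpha$.

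Let $\Sigma_{f|x}$ be the second moment matrix of the residual from the linear projection of $f_i$ on $x_i$, and let $\sigma_u^2$ be the variance of $u_{ij}$. Define

$$
\Sigma_{Z^\perp}=\Lambda\Sigma_{f|x}\Lambda'+\sigma_u^2I_p,\qquad \beta=\Sigma_{Z^\perp}^{-1}\Lambda\Sigma_{f|x}\rho .
$$

The vector $\beta$ is the population first-stage coefficient. We need it only to state the variance in Lee's form.

### 2.2 The Estimation

Split the sample into two halves of size $N=n/2$. The split is independent of the data, and we treat it as fixed. A subscript $k\in\{1,2\}$ indicates a half, and $k^c$ indicates the other half. Write $Z_k^\perp=M_{X_k}Z_k$, and similarly for the other variables. The estimator is

$$
\hat D_k^\perp=Z_k^\perp(Z_{k^c}^\perp)^+D_{k^c}^\perp,\qquad
\hat\alpha_k=\frac{\hat D_k^{\perp\prime}Y_k^\perp}{\hat D_k^{\perp\prime}D_k^\perp},\qquad
\hat\alpha=\frac{\hat\alpha_1+\hat\alpha_2}{2}.
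$$

We work with the matrices and signals

$$
H_k=Z_k^\perp(Z_{k^c}^\perp)^+,\qquad g_k=F_k^\perp\rho. \tag{2}
$$

Since $M_{X_k}H_k=H_k=H_kM_{X_{k^c}}$, model (1) gives

$$
\hat D_k^\perp=H_k(g_{k^c}+\epsilon_{d,k^c}),\qquad
\hat\alpha_k-\alpha=\frac{\hat D_k^{\perp\prime}\epsilon_{y,k}}{\hat D_k^{\perp\prime}(g_k+\epsilon_{d,k})}. \tag{3}
$$

### 2.3 Comparison with the Original Proof

Lee (2026) expands the fitted value around $Z_k^\perp\beta$. This yields six terms in the numerator of the estimator and four groups of terms in the denominator. The bias of the first stage is controlled by the Davis–Kahan theorem. The variance is obtained from the Marchenko–Pastur law and results on extreme eigenvalues, and the limit from a martingale central limit theorem.

In (3), the only approximation to the fitted value is $H_kg_{k^c}\approx g_k$, and it follows from the single identity (13) below. Our proof quotes three general results: an upper bound on the norm of a random matrix, the Efron–Stein inequality, and Lyapunov's theorem. The lower bound on the singular values, which is the delicate point, is proved in Lemma A.1.

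## 3 Theoretical results

Let $m=N-r$ and $\mathcal Z=(F,X,U)$. All limits are taken as $n\to\infty$.

**Assumption 1.** *(Factors and controls).*

*(i) All eigenvalues of $\Lambda'\Lambda$ lie in $[c\psi_{n,p},C\psi_{n,p}]$, where $\psi_{n,p}\to\infty$.*

*(ii) For $k=1,2$, $X_k$ has rank $r$ w.p.a.1, and $F_k'M_{X_k}F_k/m=\Sigma_{f|x}+o_P(1)$.*

*(iii) $\|\rho\|$ and the eigenvalues of $\Sigma_{f|x}$ lie in $[c,C]$.*

The factor strength may diverge arbitrarily slowly, and any number of rows of $\Lambda$ may be zero. Lee states the design conditions, here and in Assumption 4, for a sample of generic size and applies them to each half. We state them for the halves directly. The lower bounds in (iii) express relevance and are used in equation (20) of Lee (2026). We do not need Lee's restrictions on $\theta$ or on the condition number of $X'X$.

**Assumption 2.** *(Errors).*

*(i) Given $\mathcal Z$, the pairs $(\epsilon_{y,i},\epsilon_{d,i})$ are independent across $i$. They have mean zero, constant variances $\sigma_{\epsilon_y}^2>0$ and $\sigma_{\epsilon_d}^2$, constant covariance $\sigma$, and fourth moments at most $C$.*

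*(ii) The $u_{ij}$ are i.i.d. with constant variance $\sigma_u^2>0$ and $E(u_{ij}^4)\le C$. The matrix $U$ is independent of $X$, and $E(U|F,X)=0$.*

*(iii) Either the pairs $(f_i,u_i)$ are independent across $i$ given $X$, or $U$ is independent of $(F,X)$.*

Parts (i) and (ii) are Lee's conditions. Part (iii) makes independent sampling explicit. It is not displayed among Lee's assumptions, but that paper relies on the independence of the randomly chosen halves in its Section 2.4 and in the proof of its Lemma A.7(i). The first alternative allows $u_i$ to depend on $f_i$.

We use (iii) only in the underparametrized regime. Section A.4 shows that the conclusion is false in that regime if (iii) is simply deleted.

**Assumption 3.** *(Dimensions). $r/N\to\tau\in[0,1)$ and $p/m\to\gamma\in(0,\infty]\setminus\{1\}$.*

**Assumption 4.** *(Approximation).*

*(i) For $k=1,2$, the largest row norm of $F_k^\perp$ is $o_P(\sqrt n)$.*

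*(ii) $p=o(n\psi_{n,p})$.*

These are Lee's Assumptions 3 and 4. The ratio $\gamma$ enters the variance through

$$
\kappa_1=\frac{\min\{\gamma,1\}}{|1-\gamma|},\qquad \kappa_2=\min\{\gamma,1/\gamma\}, \tag{4}
$$

both of which are zero when $\gamma=\infty$.

**Theorem 1.** *(Lee (2026), Theorem 3). Under Assumptions 1 to 4,*

$$
\Sigma^{-1/2}\sqrt n(\hat\alpha-\alpha)\xrightarrow{d}N(0,1),\qquad
\Sigma=\frac{\sigma_{\epsilon_y}^2}{V}+\frac{\Gamma+\Pi}{V^2},
$$

*where*

$$
V=(1-\tau)\beta'\Sigma_{Z^\perp}\beta,\qquad
\Gamma=\sigma_{\epsilon_y}^2\sigma_{\epsilon_d}^2(1-\tau)\kappa_1,\qquad
\Pi=\sigma^2(1-\tau)\kappa_2 .
$$

*When $\gamma=\infty$, the variance is $\Sigma=\sigma_{\epsilon_y}^2/V$. Assumption 2(iii) is not needed when $\gamma>1$.*

We standardize because $V$ depends on $n$. Whenever $V$ converges, the conclusion reads $\sqrt n(\hat\alpha-\alpha)\xrightarrow{d}N(0,\lim\Sigma)$. The proof also shows that

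$$
V=(1-\tau)\rho'\Sigma_{f|x}\rho+o(1). \tag{5}
$$

Hence, for $\gamma=\infty$ and $\tau=0$, $\Sigma$ is asymptotically the oracle variance $\sigma_{\epsilon_y}^2/(\rho'\Sigma_{f|x}\rho)$.

The same calculations justify Lee's standard errors. In our notation, Lee's variance estimator is

$$
\hat\Sigma=\hat V^{-2}\Big(\frac{\hat\sigma_{\epsilon_y}^2}{n}\sum_{k}\|\hat D_k^\perp\|^2+\frac{\hat\sigma^2}{N}\operatorname{tr}(H_1H_2)\Big),\qquad
\hat V=\frac1n\sum_k\hat D_k^{\perp\prime}D_k^\perp,
$$

where $\hat\sigma_{\epsilon_y}^2=\|M_X(Y-D\hat\alpha)\|^2/(n-r)$ and $\hat\sigma=D'M_X(Y-D\hat\alpha)/(n-r)$.

**Theorem 2.** *(Lee (2026), Theorem 4). If the conditions of Theorem 1 hold and $\|M_XF\|^2=O_P(n)$, then $\hat\Sigma-\Sigma\xrightarrow{p}0$.*

The bound on $M_XF$ is implied by Lee's Assumption 1(iii).

## 4 Conclusion

The limit distribution of the ridgeless IV estimator is determined by a few properties of $H_1$ and $H_2$. Their boundedness gives normality, and their action on the signal gives the leading variance. The traces of $H_k'H_k$ and $H_1H_2$ give the two corrections for many instruments. Section A.2 uses nothing else about the instruments, so an extension to correlated idiosyncratic errors would require only a counterpart of Lemma A.2.

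## A Proofs for Section 3

We use the following three results.

* **Latała (2005).** If $A$ has independent mean-zero entries, then, for a universal constant $C$,
$$
E\|A\|\le C\Big[\max_i\Big(\sum_jEA_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEA_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EA_{ij}^4\Big)^{1/4}\Big].
$$
In particular, $\|U\|=O_P(\sqrt{n+p})$.
* **Efron and Stein (1981).** If a function of $N$ independent random vectors changes by at most one when any one of them is replaced, its variance is at most $N/2$.
* **Lyapunov's theorem.** A sum of independent mean-zero variables converges to $N(0,v)$ if its variance tends to $v$ and the sum of the fourth moments tends to zero.

We also use an elementary bound. Let the pairs $(\xi_i,\zeta_i)$ be independent across $i$, with mean zero and bounded fourth moments. For every nonrandom matrix $B$,

$$
\operatorname{Var}(\xi'B\zeta)\le C\|B\|_F^2. \tag{6}
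$$

This holds because the terms $B_{ii}\xi_i\zeta_i$ and $B_{ij}\xi_i\zeta_j+B_{ji}\xi_j\zeta_i$, $i<j$, are mutually uncorrelated.

### A.1 Technical lemmas

In the first lemma, a subscript $-i$ means that row $i$ is deleted.

**Lemma A.1.** *Let $q\to\infty$, and let $M$ be a nonrandom $q\times q$ orthogonal projection of rank $a$. Let $W$ and $\Theta$ be random $q\times s$ matrices, with $a-s\ge cq$ and $\operatorname{rank}\Theta\le J$. Suppose that each row $w_i$ of $W$ satisfies the following, for a fixed constant $C_0$.*

*(a) $w_i$ is independent of $(W_{-i},\Theta_{-i})$, and $E(w_i|W_{-i},\Theta)=0$.*

*(b) $E(w_iw_i')=I_s$, and $\operatorname{Var}(w_i'Bw_i)\le C_0\|B\|_F^2$ for every nonrandom $B$.*

*Then $S=(W+\Theta)'M(W+\Theta)$ is invertible w.p.a.1, and*

$$
\|S^{-1}\|=O_P(1/q),\qquad \operatorname{tr}(S^{-1})=\frac{s}{a-s}+o_P(1).
$$

*Proof.* Fix any sequence $L$ with $L/\sqrt q\to\infty$ and $L/q\to0$. We evaluate $\operatorname{tr}(S-\ell I)^{-1}$ at $\ell=-L$, and then show that it barely changes as $\ell$ rises to $L$.

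If $M_{ii}=0$, row and column $i$ of $M$ vanish, and we omit that index from all sums. Let $t_i$ be row $i$ of $T=M(W+\Theta)$, and define

$$
b_i=t_i/M_{ii},\qquad \mu_i=b_i-w_i,\qquad S_i=S-M_{ii}b_ib_i'.
$$

The vector $\mu_i$ is a function of $(W_{-i},\Theta)$. The matrix $S_i$ is obtained from $S$ by replacing $M$ with $M-M_{\cdot i}M_{\cdot i}'/M_{ii}$, a projection whose $i$th row and column are zero. Thus $0\preceq S_i\preceq S$, and $S_i$ is a function of $(W_{-i},\Theta_{-i})$.

For $\ell<\lambda_{\min}(S)$, put

$$
R(\ell)=(S-\ell I)^{-1},\qquad \phi(\ell)=\operatorname{tr}R(\ell),\qquad \omega_i(\ell)=M_{ii}-t_i'R(\ell)t_i .
$$

Define $R_i$ and $\phi_i$ from $S_i$ in the same way. Each $\omega_i$ is nonincreasing in $\ell$, and

$$
\sum_i\omega_i=a-\operatorname{tr}(RS)=a-s-\ell\phi. \tag{7}
$$

For $\ell<\lambda_{\min}(S_i)$, the Sherman–Morrison formula gives

$$
\omega_i=\frac{1}{M_{ii}^{-1}+b_i'R_ib_i}\in(0,M_{ii}],\qquad Rt_i=\omega_iR_ib_i. \tag{8}
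$$

*Step 1: The level $-L$.* We show that there are functions $\bar\omega_i\in[0,1]$ of $W_{-i}$ such that

$$
\phi(-L)=\frac{s}{a-s}+o_P(1),\qquad \sum_iE|\omega_i(-L)-\bar\omega_i|=o(q). \tag{9}
$$

In this step $\ell=-L$. Suppose first that $\Theta=0$. Then $w_i$ is independent of $(R_i,\mu_i)$, $\|R_i\|\le1/L$, and $E\|\mu_i\|^2=s\sum_{j\ne i}M_{ij}^2/M_{ii}^2\le s/M_{ii}$. By (b), the variable

$$
\Delta_i=|w_i'R_iw_i-\phi_i|+2|w_i'R_i\mu_i|
$$

satisfies $M_{ii}E\Delta_i\le C\sqrt q/L\to0$. Take $\bar\omega_i=(M_{ii}^{-1}+\phi_i+\mu_i'R_i\mu_i)^{-1}$. By (8), $|\omega_i-\bar\omega_i|\le M_{ii}\Delta_i$, which proves the second claim.

The matrix $R_i-R$ has rank at most one and norm at most $1/L$, so $|w_i'R_ib_i-\phi|\le\Delta_i+1/L$. Using $S=\sum_it_iw_i'$ and (8),

$$
s-L\phi=\operatorname{tr}(RS)=\sum_i\omega_i\,w_i'R_ib_i=\phi\sum_i\omega_i+o_P(q).
$$

By (7), this says $s=(a-s)\phi+L\phi(1+\phi)+o_P(q)$. Both terms containing $\phi$ are nonnegative, so $\phi=O_P(1)$. The second of them is therefore $o_P(q)$, which proves the first claim.

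Adding $\Theta$ changes $S$ and $TT'$ by matrices of rank at most $2J$. The same is then true of $R$ and of $TRT'=I-L(TT'+LI)^{-1}$. Since $0\preceq R\preceq I/L$ and $0\preceq TRT'\preceq I$, these two changes have nuclear norms at most $2J/L$ and $2J$. Hence $\phi$ moves by at most $2J/L$, and the absolute changes in the $\omega_i$ sum to at most $2J$. So (9) holds in general, with the same $\bar\omega_i$.

*Step 2: Raising the level.* Fix $0<\eta\le1/(2+2C_0)$. Let $\ell_*$ be the largest $\ell\in[-L,L]$ such that $\ell<\lambda_{\min}(S)$ and $\phi(\ell)-\phi(-L)\le\eta$. It exists because $\phi$ is continuous and increases to infinity at $\lambda_{\min}(S)$. Define $\ell_i$ from $S_i$ in the same way. The function $(\lambda-\ell)^{-1}-(\lambda+L)^{-1}$ is nonincreasing in $\lambda>\ell$, and $S_i\preceq S$, so $\ell_i\le\ell_*$.

Put

$$
B_i=R_i(\ell_i)-R_i(-L)\succeq0,\qquad \chi_i=b_i'B_ib_i .
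$$

From now on, $\omega_i$ without an argument means $\omega_i(-L)$. By (8), $1/\omega_i(\ell_i)=1/\omega_i+\chi_i$. Together with $\omega_i\le1$ and (7), this gives

$$
\sum_i\frac{\omega_i^2\chi_i}{1+\chi_i}
\le\sum_i\big(\omega_i-\omega_i(\ell_i)\big)
\le\sum_i\big(\omega_i-\omega_i(\ell_*)\big)
=L\phi(-L)+\ell_*\phi(\ell_*)=o_P(q). \tag{10}
$$

*Step 3: The level reaches $L$.* Let $E_i$ denote expectation given $(W_{-i},\Theta_{-i})$, which determines $\ell_i$, $B_i$ and $\bar\omega_i$. Set $v=B_i^{1/2}w_i$ and $v^*=-B_i^{1/2}\mu_i$, so that $\chi_i=\|v-v^*\|^2$. On the event $\{\ell_i<L\}$ we have $\operatorname{tr}B_i=\eta$. There, (b) gives $E_i\|v\|^2=\eta$ and $E_i\|v\|^4\le(1+C_0)\eta^2\le\eta/2$.

Let $\pi(v)=v/\max\{1,\|v\|\}$ be the projection onto the unit ball, which is 1-Lipschitz. By (a), $E_i[v'\pi(v^*)]=0$. On $\{\ell_i<L\}$, the Cauchy–Schwarz inequality therefore yields

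$$
\frac\eta2\le E_i\big(\|v\|^2-\|v\|^4\big)\le E_i[v'\pi(v)]=E_i\big[v'(\pi(v)-\pi(v^*))\big]\le\big(\eta\,E_i\min\{4,\chi_i\}\big)^{1/2}. \tag{11}
$$

Since $\chi/(1+\chi)\ge\min\{4,\chi\}/5$, we get $E_i[\chi_i/(1+\chi_i)]\ge\eta/20$ on this event. The event contains $\{\ell_*<L\}$, so

$$
\frac{\eta}{20}\,E\Big[\mathbf 1\{\ell_*<L\}\sum_i\bar\omega_i^2\Big]\le E\sum_i\frac{\bar\omega_i^2\chi_i}{1+\chi_i}.
$$

By (9), replacing $\bar\omega_i$ with $\omega_i$ changes each side by $o(q)$. The right side is then $o(q)$, by (10) and bounded convergence. On the left, (7) gives $\sum_i\omega_i^2\ge(a-s)^2/q\ge c^2q$. Hence $P(\ell_*<L)\to0$.

Thus, w.p.a.1, $\lambda_{\min}(S)>L$ and $\phi(-L)\le\operatorname{tr}(S^{-1})\le\phi(-L)+\eta$. Since $\eta$ can be arbitrarily small, the trace formula follows from (9). Finally, if $q/\lambda_{\min}(S)$ were not $O_P(1)$, there would be a sequence $L_0=o(q)$ with $P(\lambda_{\min}(S)\le L_0)\not\to0$. The choice $L=\max\{L_0,q^{3/4}\}$ rules this out. □

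The second lemma collects all that we need about the instruments.

**Lemma A.2.** *Under the conditions of Theorem 1, for $k=1,2$:*

*(i) $\|H_k\|=O_P(1)$ and $\|H_kg_{k^c}-g_k\|=o_P(\sqrt n)$.*

*(ii) $\|H_k\|_F^2/m\xrightarrow{p}\kappa_1$ and $\operatorname{tr}(H_1H_2)/m\xrightarrow{p}\kappa_2$.*

*Proof.* Rescaling $Z$ does not change $H_k$, so let $\sigma_u=1$. Put $\nu=\sqrt{n+p}$. Write $M_{X_k}=Q_kQ_k'$, where $Q_k$ is a function of $X_k$ with $m$ orthonormal columns. Let $\tilde Z_k=Q_k'Z_k$, $\tilde F_k=Q_k'F_k$ and $\tilde U_k=Q_k'U_k$. Then $H_k=Q_k\tilde Z_k\tilde Z_{k^c}^+Q_{k^c}'$ and $g_k=Q_k\tilde F_k\rho$. The matrices $Q_k$ do not affect the norms and traces in the lemma, so we identify $H_k$ with $\tilde Z_k\tilde Z_{k^c}^+$ and $g_k$ with $\tilde F_k\rho$.

*Step 1: Singular values.* We claim that $\tilde U_k$ and $\tilde Z_k$ have full rank w.p.a.1, and that

$$
\|\tilde U_k\|=O_P(\nu),\qquad \|\tilde U_k^+\|+\|\tilde Z_k^+\|=O_P(1/\nu),\qquad \|\tilde U_k^+\|_F^2\xrightarrow{p}\kappa_1. \tag{12}
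$$

The first bound is Latała's. For the rest we apply Lemma A.1 given $X$. This is legitimate because the lemma holds along every sequence of admissible projections and laws, and hence uniformly over them. In both cases below, condition (b) follows from (6), and $q$ is of order $\nu^2$.

If $\gamma<1$, take $W=U_k$ and $M=M_{X_k}$, so that $(q,a,s)=(N,m,p)$. The choices $\Theta=0$ and $\Theta=F_k\Lambda'$ give $S=\tilde U_k'\tilde U_k$ and $S=\tilde Z_k'\tilde Z_k$. Condition (a) follows from Assumption 2(ii) and (iii). This is the only use of Assumption 2(iii).

If $\gamma>1$, take $\Theta=0$ and $W=\tilde U_k'$, whose rows are independent given $X$. Now $(q,s)=(p,m)$. The choice $M=I_p$ gives $S=\tilde U_k\tilde U_k'$. The choice $M=M_\Lambda$, of rank $p-J$, gives

$$
S=\tilde U_kM_\Lambda\tilde U_k'=\tilde Z_kM_\Lambda\tilde Z_k'\preceq\tilde Z_k\tilde Z_k'.
$$

This proves (12). By symmetry, we take $k=1$ in the remaining steps.

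*Step 2: Proof of (i).* Let $K=\tilde F_1\tilde F_2^+$. By Assumption 1, $\|K\|=O_P(1)$ and $K\tilde F_2=\tilde F_1$ w.p.a.1. The factors therefore cancel in

$$
G=\tilde Z_1-K\tilde Z_2=\tilde U_1-K\tilde U_2,
$$

and $\|G\|=O_P(\nu)$. It follows from (12) that $H_1=K\tilde Z_2\tilde Z_2^++G\tilde Z_2^+$ has norm $O_P(1)$. This expression for $H_1$ also gives

$$
(H_1\tilde F_2-\tilde F_1)\Lambda'=(H_1-K)(\tilde Z_2-\tilde U_2)=G\tilde Z_2^+\tilde Z_2-(H_1-K)\tilde U_2. \tag{13}
$$

The right side has norm $O_P(\nu)$. Multiplying by $\Lambda(\Lambda'\Lambda)^{-1}\rho$, we obtain $\|H_1g_2-g_1\|=O_P(\nu/\sqrt{\psi_{n,p}})$. This is $o_P(\sqrt n)$ by Assumptions 1(i) and 4(ii).

*Step 3: Proof of (ii).* Let $H_k^0=\tilde U_k\tilde U_{k^c}^+$, which has norm $O_P(1)$ by (12). The matrices $\tilde Z_k$ and $\tilde U_k$ differ by rank at most $J$, so their inverse Gram matrices differ by rank at most $2J$. For a matrix of full rank, $A^+$ equals $(A'A)^{-1}A'$ or $A'(AA')^{-1}$. Hence $H_k-H_k^0$ has rank at most $4J$ w.p.a.1, and $\|H_k-H_k^0\|_F=O_P(1)$. Both $H_k$ and $H_k^0$ have Frobenius norm $O_P(\sqrt n)$, so it suffices to prove (ii) for $H_k^0$.

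Condition on $(X,U_2)$. Then $\|H_1^0\|_F^2$ is a quadratic form in the entries of $U_1$, with matrix $M_{X_1}\otimes\tilde U_2^+\tilde U_2^{+\prime}$. Its mean is $m\|\tilde U_2^+\|_F^2$. By (6), its variance is at most $Cm^2\|\tilde U_2^+\|^4=O_P(1)$. The first limit now follows from (12).

Next, $\operatorname{tr}(H_1^0H_2^0)=\operatorname{tr}(P_1P_2)$, where $P_k=\tilde U_k^+\tilde U_k$ projects onto the row space of $\tilde U_k$. If $\gamma<1$, this trace equals $p$ w.p.a.1, as required.

If $\gamma>1$, we argue as in Lee (2026, Lemma A.7(ii)). The columns of $U_1$ are exchangeable, so $E(P_1|X,U_2)=c_1I_p+c_2\mathbf 1\mathbf 1'/p$ for some functions $c_1,c_2$ of $X$. Its eigenvalues lie in $[0,1]$, so $|c_2|\le1$. Its trace is $pc_1+c_2=E(\operatorname{rank}\tilde U_1|X)=m+o_P(m)$. Therefore

$$
E[\operatorname{tr}(P_1P_2)|X,U_2]=c_1\operatorname{tr}P_2+O(1)=m^2/p+o_P(m).
$$

Replacing one row of $U_1$ adds a matrix of the form $vw'$ to $\tilde U_1$. The old and new row spaces both contain $\{\tilde U_1'x:v'x=0\}$ with codimension at most one, so $\operatorname{tr}(P_1P_2)$ changes by at most one. By the Efron–Stein inequality, its conditional variance is at most $N/2$. Thus $\operatorname{tr}(P_1P_2)/m\xrightarrow{p}1/\gamma$. □

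### A.2 Proof of Theorem 1

*Step 1: The signal.* The vector $\beta$ minimizes

$$
b\mapsto(\rho-\Lambda'b)'\Sigma_{f|x}(\rho-\Lambda'b)+\sigma_u^2\|b\|^2,
$$

and the minimum is $\rho'\Sigma_{f|x}\rho-\beta'\Sigma_{Z^\perp}\beta\ge0$. The value at $b=\Lambda(\Lambda'\Lambda)^{-1}\rho$ is $O(1/\psi_{n,p})$, which proves (5). In particular, $V$ is bounded away from zero and infinity. Arguing along subsequences, we may assume that it converges, and we write $V$ for the limit. Assumptions 1(ii) and 4(i) give

$$
\|g_k\|^2/N\xrightarrow{p}V,\qquad \sum_ig_{k,i}^4\le\|g_k\|^2\max_ig_{k,i}^2=o_P(n^2). \tag{14}
$$

*Step 2: Linearization.* We use the following consequence of Chebyshev's inequality and (6):

(∗) Let a vector $h$ and a matrix $B$, of dimension at most $n$, be functions of $\mathcal Z$ with $\|h\|=O_P(\sqrt n)$ and $\|B\|=O_P(1)$. For any error vectors $\epsilon,\epsilon^*$, the forms $h'\epsilon$ and $\epsilon'B\epsilon^*$ are within $O_P(\sqrt n)$ of their means given $\mathcal Z$.

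By (3) and Lemma A.2(i),

$$
\hat D_k^\perp=g_k+H_k\epsilon_{d,k^c}+e_k, \tag{15}
$$

where $e_k$ is a function of $\mathcal Z$ with $\|e_k\|=o_P(\sqrt n)$. The errors in different halves are conditionally independent, so (14) and (∗) give

$$
\hat D_k^{\perp\prime}(g_k+\epsilon_{d,k})/N\xrightarrow{p}V. \tag{16}
$$

Also, $e_k'\epsilon_{y,k}=o_P(\sqrt n)$, because its conditional second moment is $\sigma_{\epsilon_y}^2\|e_k\|^2$. Each numerator in (3) is thus $O_P(\sqrt n)$, by (∗). Adding the two halves, we obtain

$$
\sqrt n(\hat\alpha-\alpha)=\frac{A_1+A_2}{\sqrt2\,V}+o_P(1),\qquad
A_1=\frac{g_1'\epsilon_{y,1}}{\sqrt N},\qquad
A_2=\frac{v'\epsilon_{y,2}+w'\epsilon_{d,2}}{\sqrt N}, \tag{17}
$$

where $v=g_2+H_2\epsilon_{d,1}$ and $w=H_1'\epsilon_{y,1}$.

*Step 3: Normality.* Given $\mathcal F=(\mathcal Z,\epsilon_{y,1},\epsilon_{d,1})$, the variable $A_2$ is a sum of $N$ independent mean-zero terms. By (∗), (14) and Lemma A.2,

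$$
\begin{aligned}
\operatorname{Var}(A_2|\mathcal F)
&=\frac1N\Big(\sigma_{\epsilon_y}^2\|v\|^2+\sigma_{\epsilon_d}^2\|w\|^2+2\sigma\,w'v\Big)\\
&=\frac1N\Big(\sigma_{\epsilon_y}^2\|g_2\|^2+\sigma_{\epsilon_y}^2\sigma_{\epsilon_d}^2\big(\|H_1\|_F^2+\|H_2\|_F^2\big)+2\sigma^2\operatorname{tr}(H_1H_2)\Big)+o_P(1)\\
&\xrightarrow{p}\sigma_{\epsilon_y}^2V+2\Gamma+2\Pi .
\end{aligned}
$$

Given $\mathcal Z$, each entry of $H_2\epsilon_{d,1}$ and of $w$ has fourth moment at most $C\max_k\|H_k\|^4=O_P(1)$. With (14), this gives $\sum_i(v_i^4+w_i^4)=o_P(n^2)$, which is Lyapunov's condition. Applying Lyapunov's theorem along almost surely convergent subsequences, we find for each real $t$ that

$$
E(e^{\mathrm itA_2}|\mathcal F)\xrightarrow{p}\exp\{-t^2(\sigma_{\epsilon_y}^2V+2\Gamma+2\Pi)/2\}.
$$

The same theorem, applied given $\mathcal Z$ with (14), yields $A_1\xrightarrow{d}N(0,\sigma_{\epsilon_y}^2V)$. Since $A_1$ is a function of $\mathcal F$, bounded convergence gives

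$$
Ee^{\mathrm it(A_1+A_2)}=E\big[e^{\mathrm itA_1}E(e^{\mathrm itA_2}|\mathcal F)\big]\to\exp\{-t^2(\sigma_{\epsilon_y}^2V+\Gamma+\Pi)\}.
$$

Hence $A_1+A_2\xrightarrow{d}N(0,2V^2\Sigma)$, and (17) completes the proof. □

### A.3 Proof of Theorem 2

We again argue along subsequences on which $V$ converges. By (16), $\hat V\xrightarrow{p}V$. By (15), (∗) and Lemma A.2(ii),

$$
\sigma_{\epsilon_y}^2\|\hat D_k^\perp\|^2/N\xrightarrow{p}\sigma_{\epsilon_y}^2V+\Gamma,\qquad
\sigma^2\operatorname{tr}(H_1H_2)/N\xrightarrow{p}\Pi .
$$

The vector $M_XD=M_XF\rho+M_X\epsilon_d$ has norm $O_P(\sqrt n)$. By Theorem 1, $M_X(Y-D\hat\alpha)$ therefore differs from $M_X\epsilon_y$ by a vector of norm $O_P(1)$. Since $\operatorname{tr}M_X=n-r$, (∗) gives $\hat\sigma_{\epsilon_y}^2\xrightarrow{p}\sigma_{\epsilon_y}^2$ and $\hat\sigma\xrightarrow{p}\sigma$. Substituting these limits into $\hat\Sigma$ proves the claim. □

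### A.4 The role of independent sampling

This example is not used in the proofs. It shows that Assumption 2(iii) cannot be deleted when $\gamma<1$.

Take no controls, $J=1$, $\rho=1$, $p=\lfloor n/4\rfloor$ and $\Lambda=(\sqrt n,0,\dots,0)'$. Let all $u_{ij}$, $\epsilon_{y,i}$ and $\epsilon_{d,i}$ be independent standard normal variables. Independently of these, draw one fair sign $\xi$ and one uniform index $i_0$. For $0<t<1/n$, set

$$
f_i=\xi\,(u_{i2}+u_{i1}/\sqrt n)+t\,(\mathbf 1\{i=i_0\}+t).
$$

Changing the signs of both $\xi$ and $U$ leaves $F$ unchanged, so $E(U|F,\epsilon_y,\epsilon_d)=0$. Every assumption except 2(iii) holds, with $\gamma=1/2$.

On $\{\xi=-1\}$, the instruments are an invertible linear transformation of $(\mathbf 1\{i=i_0\}+t,u_{i2},\dots,u_{ip})$. Both halves have full column rank almost surely, so we may compute the fitted values from these regressors. Suppose $i_0$ is in the first half, the other case being symmetric. In the second half, the first regressor is the constant $t$. As $t\to0$ with $n$ fixed, $t\hat D_1^\perp$ therefore converges almost surely to a nonzero multiple of the coordinate vector of observation $i_0$.

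Given everything except $\epsilon_y$, the error $\hat\alpha-\alpha$ is centered normal, with variance at least

$$
\frac{\|\hat D_1^\perp\|^2}{4(\hat D_1^{\perp\prime}D_1)^2}=\frac{1+o(1)}{4d_{i_0}^2}\qquad\text{as }t\to0 .
$$

Since $d_{i_0}=O_P(1)$ and $P(\xi=-1)=1/2$, the estimator is inconsistent if $t=t_n$ tends to zero fast enough.
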